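# Non-biasing objectives for mirror flow: when is the limit the Bregman projection?

Claude

*Autonomous unpublished manuscript*

## 1 Context & motivation

When an objective has many minimizers, the training algorithm decides which one is learned. The best understood case is mirror flow on least squares, which selects the Bregman projection of the initial point onto the set of minimizers. The objective then matters only through that set, and its shape elsewhere has no influence on the limit.

### 1.1 Implicit bias and Bregman projections

[Gunasekar et al., 2018] prove this projection property for linear models whose loss has a unique minimizing prediction. It carries over to models whose gradient flow is a reparameterized mirror flow. These include diagonal linear networks [Woodworth et al., 2020], commuting parameterizations [Li et al., 2022], and two-layer ReLU networks with fixed first-layer directions [Robin, 2021]. In all these results the set of minimizers is affine.

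[Robin, 2021, Sec. 5.1] calls the least-squares objective *non-biasing*. That report explains the property by the orthogonality of the gradient to the set of minimizers, and warns that other convex objectives may lack it. For general objectives, the available theorems give convergence without identifying the limit [Alvarez et al., 2004; Chen et al., 2026], although the former do identify it for linear objectives on constrained domains. Cyclic Bregman projections show the same divide: they find the projection under affine constraints [Bregman, 1967], and in general need a correction term [Bauschke and Lewis, 2000].

### 1.2 Choice of focus

We ask **which convex objectives are non-biasing**. To our knowledge this converse question has not been studied. We give a necessary and sufficient condition on the gradient, and then determine which sets of minimizers are compatible with it. The answer depends on how many potentials the objective has to serve.

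| Non-biasing for | Possible sets of minimizers | Theorem |
|---|---|---|
| every potential | affine subspaces, half-spaces and slabs | (2.3) |
| every initialization of the two-layer network | the *one-exit polyhedra* defined below | (3.3) |
| one hypentropy, $d\ge3$ | among smooth positively curved bodies, only Bregman balls | (3.6) |
| one quadratic potential | all closed convex sets; for $d\ge3$, no other smooth potential allows this | (2.5) |

The second row is the main result. It contains sets far from affine, such as boxes, the probability simplex and the cone of monotone sequences. Its full-dimensional members are described by incidence matrices of weighted directed graphs.

One-exit polyhedra have no obtuse dihedral angle. Such polyhedra go back to [Coxeter, 1934], and it is known that greedy methods compute Euclidean projections onto cones of this kind [Ayer et al., 1955; Németh and Németh, 2010]. The same mechanism lies behind our Lemma (3.5). We also use the elementary vectors of [Rockafellar, 1969] and the Pick–Berwald theorem of affine differential geometry.

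## 2 Non-biasing objectives

An *objective* is a convex function $F:\mathbb R^d\to\mathbb R$ with locally Lipschitz gradient and a nonempty set of minimizers $C$. A *potential* is a $C^2$ function $\phi:\mathbb R^d\to\mathbb R$ with positive definite Hessian and $\nabla\phi(\mathbb R^d)=\mathbb R^d$. Then $\phi$ and its conjugate $\phi^*$ are superlinear, and $\nabla\phi$ is a diffeomorphism with inverse $\nabla\phi^*$. The mirror flow

$$\frac{\mathrm d}{\mathrm dt}\nabla\phi(\beta(t))=-\nabla F(\beta(t)),\qquad \beta(0)=\beta_0,$$

is well defined and converges to a point $\beta_\infty\in C$, see Lemma (A.1).

Let $D_\phi(c,\beta)=\phi(c)-\phi(\beta)-\langle\nabla\phi(\beta),c-\beta\rangle$, and let $N_C(c)$ be the normal cone of $C$ at $c$. The Bregman projection $P\beta=\arg\min_{c\in C}D_\phi(c,\beta)$ is the unique $c\in C$ such that

$$\nabla\phi(\beta)-\nabla\phi(c)\in N_C(c).\tag{1}$$

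**Definition 2.1.** *The objective $F$ is non-biasing for $\phi$ if $\beta_\infty=P\beta_0$ for every $\beta_0\in\mathbb R^d$.*

Write $V=\operatorname{span}(C-C)$, and let $\Pi$ be the orthogonal projector onto $V$. A point $c\in C$ is *regular* if $N_C(c)=\mathbb R_+u+V^\perp$ for a unit vector $u\in V$, called its *regular normal*. Inside its affine hull, $C$ is the intersection of the half-spaces $\langle u,\cdot-c\rangle\le0$ given by its regular points [Rockafellar, 1970, Thm. 18.8]. We will often use that convexity gives

$$\langle\nabla F(\beta),\beta-c\rangle>0\qquad\text{for all }\beta\notin C,\ c\in C.\tag{2}$$

### 2.1 A pointwise criterion

**Lemma 2.2** (Criterion). *$F$ is non-biasing for $\phi$ if and only if $\nabla F(\beta)\in\operatorname{span}N_C(P\beta)$ for all $\beta\in\mathbb R^d$.*

The criterion involves only the span of the normal cone. No further condition is needed to keep the dual trajectory inside the cone itself.

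*Proof.* If $F$ is non-biasing, restarting the flow at time $t$ shows that $P\beta(t)=\beta_\infty=P\beta_0=:c$. Hence $\nabla\phi(\beta(t))-\nabla\phi(c)\in N_C(c)$ for all $t$. Differentiating at $t=0$ gives the condition.

Conversely, let $Q(\theta)=P(\nabla\phi^*(\theta))$. This is the gradient of the finite convex function $\theta\mapsto\max_{c\in C}\langle\theta,c\rangle-\phi(c)$, so it is continuous. For $c=Q(\theta)$ and $c'=Q(\theta')$, Equation (1) gives

$$\langle\theta-\theta',c-c'\rangle\ge\langle\nabla\phi(c)-\nabla\phi(c'),c-c'\rangle .$$

Since $\phi$ is strongly convex on bounded sets, $Q$ is locally Lipschitz.

The map $Q$ is constant on the convex set $\nabla\phi(c)+N_C(c)$, which contains $\theta$. If $Q$ is differentiable at $\theta$, its differential therefore vanishes on $\operatorname{span}N_C(c)$. In particular it vanishes on the velocity of the flow $\theta(t)=\nabla\phi(\beta(t))$.

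For each $t$, the map $\theta(0)\mapsto\theta(t)$ has a locally Lipschitz inverse, so preimages of null sets are null. By the theorems of Rademacher and Fubini, for almost every $\theta(0)$ the locally Lipschitz function $t\mapsto Q(\theta(t))$ has zero derivative almost everywhere. It is thus constant, and by continuity this holds for every $\theta(0)$. Letting $t\to\infty$ gives $P\beta_0=P\beta_\infty=\beta_\infty$. □

### 2.2 Objectives that serve every potential

The next theorem is a converse to the result of [Gunasekar et al., 2018], up to one family of exceptions.

**Theorem 2.3** (All potentials). *The following are equivalent.*

1. *$F$ is non-biasing for every potential.*
2. *$F$ is non-biasing for every quadratic potential.*
3. *Either $F(\beta)=\mathcal L(X\beta)$, where $X$ has full row rank and $\mathcal L$ has a unique minimizer, or $F(\beta)=\ell(\langle x,\beta\rangle)$ for a single vector $x$.*

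*Proof.* Assume 3. In the first case, $\nabla F$ takes its values in $\operatorname{Im}(X^\top)$, which is the normal cone at every point of $C$. In the second case, $\nabla F(\beta)\in\mathbb Rx=\operatorname{span}N_C(P\beta)$ for $\beta\notin C$. Lemma (2.2) gives 1, which implies 2.

Assume 2. Let $c\in C$, $\nu\in N_C(c)$ and $\delta=\beta-c$ with $\langle\nu,\delta\rangle>0$. The matrix

$$W=\frac{\nu\nu^\top}{\langle\nu,\delta\rangle}+I-\frac{\delta\delta^\top}{\|\delta\|^2}$$

is positive definite and $W\delta=\nu$. For the potential $\frac12\beta^\top W\beta$ we thus have $P\beta=c$, and so $\nabla F(\beta)\in\operatorname{span}N_C(c)$.

If $V\ne\mathbb R^d$, take $c$ in the relative interior of $C$ and $\nu=\delta-\Pi\delta$. We get $\nabla F\in V^\perp$ outside the affine hull of $C$, hence everywhere by continuity. So $F$ is invariant along $V$, which is the first case with $\ker X=V$.

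If $V=\mathbb R^d$, each regular point $c$ with normal $u$ gives an open half-space $\langle u,\cdot-c\rangle>0$ on which $\nabla F$ is a nonzero multiple of $u$. Half-spaces with non-parallel normals intersect, so all regular normals are parallel to one vector $x$. These half-spaces cover the complement of $C$. Hence $\nabla F\in\mathbb Rx$ everywhere, which is the second case. □

### 2.3 Objectives tailored to one potential

For a single potential, one could hope to design a non-biasing objective with any prescribed set of minimizers. Curvature is an obstruction. When $C$ has nonempty interior, call *curved patch* a nonempty connected open subset of $\partial C$ that is a $C^2$ hypersurface with positive definite shape operator.

**Lemma 2.4** (Integrability). *Let $F$ be non-biasing for $\phi$. Let $c$ be a point of a curved patch, with unit normal $u$, tangent space $T=u^\perp$ and shape operator $S$. Set $\beta_s=\nabla\phi^*(\nabla\phi(c)+su)$, and let $H_s:T\to T$ be the compression of $\nabla^2\phi(\beta_s)$ to $T$. Then $H_0S^{-1}H_s$ is symmetric for all $s>0$.*

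The idea is that the criterion prescribes the normals to the level sets of $F$, and a field of normals must have a symmetric shape operator.

*Proof.* Let $c$ vary in the patch, so that $\mathrm du=S\,\mathrm dc$. The map $(c,s)\mapsto\beta_s$ is injective because $P\beta_s=c$, and

$$\nabla^2\phi(\beta_s)\,\mathrm d\beta=\nabla^2\phi(c)\,\mathrm dc+s\,\mathrm du+u\,\mathrm ds.\tag{3}$$

If $\mathrm d\beta=0$, projecting on $T$ gives $(H_0+sS)\,\mathrm dc=0$, so $\mathrm dc=0$ and then $\mathrm ds=0$. The map is therefore a $C^1$ diffeomorphism onto an open set, on which $u$ is a $C^1$ function of $\beta$.

By Lemma (2.2) and Inequality (2), $\nabla F(\beta_s)$ is a nonzero multiple of $u$. The level set of $F$ through $\beta_s$ is thus locally the graph of a $C^1$ function whose gradient is again $C^1$. So it is a $C^2$ hypersurface, and its shape operator $\mathrm d\beta\mapsto\mathrm du$ is symmetric on $T$.

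For $\mathrm d\beta\in T$, projecting (3) on $T$ gives $H_s\,\mathrm d\beta=(H_0S^{-1}+sI)\,\mathrm du$. The inverse of the shape operator is therefore $H_s^{-1}H_0S^{-1}+sH_s^{-1}$. The first term must be symmetric, and multiplying it by $H_s$ on both sides concludes the proof. □

**Theorem 2.5** (Only quadratic potentials allow every set). *Let $d\ge3$ and let $\phi$ be a $C^\infty$ potential. The following are equivalent.*

1. *Every nonempty closed convex set is the set of minimizers of an objective that is non-biasing for $\phi$.*
2. *The same holds for every ellipsoid.*
3. *$\phi$ is a quadratic polynomial.*

*Proof.* If $\phi$ has constant Hessian $W$, then $F(\beta)=\min_{c\in C}D_\phi(c,\beta)$ is half a squared Euclidean distance. It is convex, with Lipschitz gradient $W(\beta-P\beta)\in N_C(P\beta)$. So 3 implies 1, which implies 2.

Assume 2 and fix $c$ and $u$. Every positive definite $S$ is the shape operator of an ellipsoid with normal $u$ at $c$. By Lemma (2.4) and linearity, $H_0AH_s$ is symmetric for every symmetric $A$. The choice $A=ww^\top$ shows that $H_sw$ is parallel to $H_0w$ for all $w\in T$. Hence $H_s$ is a scalar multiple of $H_0$.

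Write $\langle\cdot,\cdot\rangle_c$ for the inner product defined by $\nabla^2\phi(c)$. The velocity of $\beta_s$ at $s=0$ is $x=\nabla^2\phi(c)^{-1}u$, and $T$ is its orthogonal complement for this product. Differentiating at $s=0$ and letting $u$ vary, we get for each $x\in\mathbb R^d$ a number $p(x)$ such that

$$\nabla^3\phi(c)[x,w,w]=p(x)\,\langle w,w\rangle_c\qquad\text{whenever }\langle x,w\rangle_c=0 .$$

This shows that $p$ is linear on every hyperplane. Since $d\ge3$, any two vectors lie in a hyperplane, so $p$ is linear.

The cubic form $w\mapsto\nabla^3\phi(c)[w,w,w]-3p(w)\langle w,w\rangle_c$ now has zero derivative along the unit sphere of $\langle\cdot,\cdot\rangle_c$. Being odd, it vanishes. With indices on $\phi$ denoting partial derivatives, we obtain at every point

$$\phi_{ijk}=p_i\phi_{jk}+p_j\phi_{ik}+p_k\phi_{ij}.\tag{4}$$

By Lemma (A.2), $\phi$ is quadratic. □

## 3 Application: two-layer network with fixed directions

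The network of [Robin, 2021, Sec. 3] has $d$ neurons with fixed directions $\vartheta_j$, and predicts $\sum_jb_j(a_j\langle\vartheta_j,x_i\rangle)_+$ on the sample $x_i$. In the open Lorentz cone $\{a_j>|b_j|\text{ for all }j\}$, its vector of predictions is $X\beta$, where $\beta_j=a_jb_j$ and $X_{ij}=(\langle\vartheta_j,x_i\rangle)_+$. We train $(a,b)$ by gradient flow on an arbitrary objective $F(\beta)$, starting in this cone.

### 3.1 Reparameterization and sign condition

The reduction to mirror flow in [Robin, 2021, Thm. 3.4] does not use the form of the objective. Since $\dot a_j=-b_j\,\partial_jF$ and $\dot b_j=-a_j\,\partial_jF$, the quantity $r_j=\frac12(a_j^2-b_j^2)$ is constant, and $\dot\beta_j=-2(\beta_j^2+r_j^2)^{1/2}\partial_jF$. Up to a factor two in time, this is the mirror flow of the hypentropy

$$\Phi_r(\beta)=\sum_{j}\Big(\beta_j\operatorname{arcsinh}(\beta_j/r_j)-\sqrt{\beta_j^2+r_j^2}+r_j\Big).$$

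Initial weights in the cone correspond diffeomorphically to pairs $(\beta_0,r)\in\mathbb R^d\times(0,\infty)^d$. We therefore call $F$ *non-biasing for the network* if it is non-biasing for every $\Phi_r$. Signs of vectors are taken coordinatewise, in $\{-1,0,1\}$.

**Lemma 3.1** (Sign condition). *$F$ is non-biasing for the network if and only if*

$$c\in C,\quad\nu\in N_C(c),\quad\operatorname{sign}(\beta-c)=\operatorname{sign}(\nu)\quad\Longrightarrow\quad\nabla F(\beta)\in\operatorname{span}N_C(c).\tag{5}$$

*In that case $F$ is non-biasing for every separable potential $\sum_j\phi_j(\beta_j)$.*

*Proof.* For a separable potential, $\nabla\phi(\beta)-\nabla\phi(c)$ has the sign of $\beta-c$. So (5) implies the criterion of Lemma (2.2).

Conversely, take $c,\nu,\beta$ as in (5). The quantity $\operatorname{arcsinh}(\beta_j/r_j)-\operatorname{arcsinh}(c_j/r_j)$ has the sign of $\nu_j$, is continuous in $r_j$, and tends to zero as $r_j\to\infty$. For small $\varepsilon>0$ we can thus choose $r$ with $\nabla\Phi_r(\beta)-\nabla\Phi_r(c)=\varepsilon\nu$. For this potential $P\beta=c$, and Lemma (2.2) applies. □

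### 3.2 Classification of the sets of minimizers

An *elementary vector* of a subspace $V$ is a nonzero $v\in V$ whose support is minimal for inclusion. We use two facts from [Rockafellar, 1969].

- Every vector of $V$ supported in $\operatorname{supp}(v)$ is a multiple of $v$. In particular there are finitely many elementary directions.
- Every $x\in V$ is a sum of elementary vectors $v$ that *conform* to $x$, meaning that $v_jx_j>0$ whenever $v_j\neq0$. In particular, elementary vectors span $V$.

**Definition 3.2.** *A nonempty set $C$, with $V=\operatorname{span}(C-C)$, is a one-exit polyhedron if it can be written*

$$C=\{\beta\in\operatorname{aff}C:\ \langle u_i,\beta\rangle\le\tau_i\text{ for all }i\in[k]\},\qquad k\ge0,$$

*in such a way that each elementary vector $v$ of $V$ satisfies $\langle u_i,v\rangle>0$ for at most one $i$.*

In words, all rays with a given elementary direction leave $C$ through the same facet, if they leave it at all. When $V=\mathbb R^d$, the elementary vectors are the multiples of the basis vectors. The condition then says that each column of the constraint matrix has at most one positive and at most one negative entry.

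**Theorem 3.3** (Classification). *A nonempty closed convex set is the set of minimizers of an objective that is non-biasing for the network if and only if it is a one-exit polyhedron.*

No regularity of the set is assumed. For necessity, we show that a regular normal dictates the direction of the gradient along each outgoing elementary ray. Where two such rays cross, the two normals must agree, and this flattens the boundary. For sufficiency, we build an objective that ignores a constraint unless it is active at the projection for every $r$.

**Lemma 3.4** (Propagation along elementary rays). *Assume (5). Let $c$ be regular with normal $u$, and let $v$ be elementary with $\langle u,v\rangle>0$. Then $\Pi\nabla F(c+sv)$ is a positive multiple of $u$ for all $s>0$.*

*Proof.* Let $J=\operatorname{supp}(v)$. The restriction of $V^\perp$ to the coordinates in $J$ is the orthogonal complement, in $\mathbb R^J$, of $V\cap\mathbb R^J=\mathbb Rv$. So some $\nu\in u+V^\perp\subseteq N_C(c)$ coincides on $J$ with $\langle u,v\rangle v/\|v\|^2$.

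For $\varepsilon>0$, the vector $sv+\varepsilon\nu$ has the sign of $\nu$. By (5), $\nabla F(c+sv+\varepsilon\nu)\in\mathbb Ru+V^\perp$, and this persists as $\varepsilon\to0$. Since $c+sv\notin C$, the coefficient of $u$ is positive by (2). □

**Lemma 3.5** (Inactive constraints). *Let $C$ be as in Definition (3.2). There is $\chi>0$ such that, for all $c,\nu,\beta$ satisfying the premises of (5) and all $i$ with $\langle u_i,c\rangle<\tau_i$,*

$$\langle u_i,\beta\rangle-\tau_i\le\chi\operatorname{dist}(\beta,\operatorname{aff}C).$$

*Proof.* Since constraint $i$ is inactive, $\nu\in\sum_{l\ne i}\mathbb R_+u_l+V^\perp$. Let $O$ be the closure of the set of vectors with the same sign as $\nu$. An elementary vector $v\in O$ has $\langle\nu,v\rangle>0$. So $\langle u_l,v\rangle>0$ for some $l\ne i$, and therefore $\langle u_i,v\rangle\le0$. By conformal decomposition, $u_i$ is nonpositive on $V\cap O$.

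By Farkas' lemma, $u_i=p+q$ with $p\in V^\perp$ and $q$ nonpositive on $O$. As $\beta-c\in O$,

$$\langle u_i,\beta\rangle-\tau_i\le\langle u_i,\beta-c\rangle\le\langle p,\beta-c\rangle\le\|p\|\operatorname{dist}(\beta,\operatorname{aff}C).$$

The vector $p$ can be chosen to depend only on $(i,O)$, and there are finitely many such pairs. □

*Proof of Theorem (3.3).* Condition (5) is invariant under translation, so we may assume $\operatorname{aff}C=V$.

*Necessity.* Assume (5). Fix an elementary vector $v$ that has positive product with some regular normal. We show that there is only one such normal. On the convex set $\Omega=\operatorname{ri}C+\mathbb Rv$, which is open in $V$, define

$$g(x)=\min\{s\in\mathbb R: x-sv\in C\},\qquad c(x)=x-g(x)v .$$

The function $g$ is finite by the choice of $v$. It is convex and satisfies $g(x+sv)=g(x)+s$. The point $c(x)$ lies on the relative boundary of $C$. Gradients of $g$ are taken in $V$.

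First, $g$ is $C^1$. Let $u\in V$ be a nonzero normal at $c(x)$. Since $c(x)-tv\in\operatorname{ri}C$ for some $t>0$, we have $\langle u,v\rangle>0$, and we rescale $u$ so that $\langle u,v\rangle=1$. The inequalities $\langle u,c(x')-c(x)\rangle\le0$ for $x'\in\Omega$ then say that $u\in\partial g(x)$. So if $g$ is differentiable at $x$, the point $c(x)$ is regular, with normal along $\nabla g(x)$. Lemma (3.4) gives

$$\nabla g(x)=\frac{\Pi\nabla F(c(x)+v)}{\langle\nabla F(c(x)+v),v\rangle}.$$

By (2), the right-hand side is continuous on all of $\Omega$. A subdifferential at an interior point is the convex hull of the limits of nearby gradients [Rockafellar, 1970, Thm. 25.6]. Hence $g$ is $C^1$, and every $c(x)$ is regular.

Second, $g$ is affine. Let $w$ be elementary with $\langle\nabla g(x),w\rangle>0$, and let $s>0$ with $x+sw\in\Omega$. The point $x'=c(x)+sw$ lies in $\Omega$, and $g(x')>0$ by convexity. It lies on two outgoing elementary rays:

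$$x'=c(x)+sw=c(x')+g(x')v .$$

By Lemma (3.4), $\Pi\nabla F(x')$ is a positive multiple of both $\nabla g(x)$ and $\nabla g(x')=\nabla g(x+sw)$. Both have product one with $v$, so they are equal.

Along a line of direction $w$, the derivative of $g$ is thus continuous, and constant beyond any point where it is positive. By the intermediate value theorem, it is constant as soon as it is positive somewhere. The same applies to $-w$, so $g$ is affine along every elementary direction. Now $g$ minus its tangent at $x$ is convex, nonnegative, and zero on segments through $x$ whose directions span $V$. It vanishes on their convex hull, which is a neighborhood of $x$. So $\nabla g$ is constant on $\Omega$.

Finally, let $c$ be any regular point whose normal $u$ has $\langle u,v\rangle>0$. The line $c+\mathbb Rv$ meets $\operatorname{ri}C$, for otherwise separation would give a nonzero normal at $c$ in $V$ orthogonal to $v$. Hence $c\in\Omega$, $g(c)=0$, and $u=\nabla g/\|\nabla g\|$. This proves the uniqueness.

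Every regular normal has positive product with one of the finitely many elementary directions. So there are finitely many regular normals, and their half-spaces describe $C$ as a one-exit polyhedron.

*Sufficiency.* For $s\in\mathbb R$ and $e\in V^\perp$, let

$$\Gamma(s,e)=\begin{cases}\|e\|^2&\text{if }s\le\|e\|,\\[2pt] \|e\|^2+\frac14\big(s-\|e\|^2/s\big)^2&\text{if }s>\|e\|.\end{cases}$$

By Lemma (A.3), $\Gamma$ is convex with Lipschitz gradient. With $\chi$ from Lemma (3.5) and $e=\beta-\Pi\beta$, set

$$F(\beta)=\|e\|^2+\sum_{i\in[k]}\Gamma\Big(\frac{\langle u_i,\beta\rangle-\tau_i}{\chi},\,e\Big).\tag{6}$$

This is a nonnegative objective that vanishes exactly on $C$. Take $c,\nu,\beta$ as in (5). If constraint $i$ is inactive at $c$, Lemma (3.5) places its term in the region $s\le\|e\|$, where $\partial_s\Gamma=0$. Therefore

$$\nabla F(\beta)\in V^\perp+\operatorname{span}\{u_i:\langle u_i,c\rangle=\tau_i\}=\operatorname{span}N_C(c),$$

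and Lemma (3.1) concludes the proof. □

### 3.3 Fixed hypentropy parameter

If $r$ is known in advance, the objective may depend on it, and curved sets of minimizers become possible. The curved parts are nonetheless completely rigid.

**Theorem 3.6** (One hypentropy). *Let $d\ge3$ and fix $\phi=\Phi_r$. If $F$ is non-biasing for $\phi$, then every curved patch of $\partial C$ lies on a Bregman sphere $\{D_\phi(\cdot,z)=\rho\}$.*

*If $C$ is compact and its whole boundary is a curved patch, then $F$ is non-biasing for $\phi$ if and only if it is a function of $D_\phi(\cdot,z)$ for some $z$. Every Bregman ball arises in this way.*

*Proof.* Use the notation of Lemma (2.4), with $\theta=\nabla\phi(c)$. Let $p_j$ be the orthogonal projection on $T$ of the $j$-th basis vector. Then

$$H_s=\sum_{j}\frac{p_jp_j^\top}{r_j\cosh(\theta_j+su_j)} .$$

Suppose first that the $|u_j|$ are nonzero and distinct. The $d$ coefficients then decay at distinct exponential rates, so they are linearly independent functions of $s$. With $B=H_0S^{-1}$, Lemma (2.4) forces each $Bp_jp_j^\top$ to be symmetric, that is, $Bp_j=\mu_jp_j$.

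Up to scaling, the only linear relation between the $p_j$ is $\sum_ju_jp_j=0$. Applying $B$ to it shows that all $\mu_j$ are equal, so $B$ is scalar. The Gauss map $c\mapsto u$ is a local diffeomorphism, so by density $B$ is scalar on the whole patch.

Parameterize the patch locally by $u$ in a small spherical cap. The component of $\mathrm d\theta$ in $T$ is $B\,\mathrm du$, hence $\mathrm d\theta\in\operatorname{span}(u,\mathrm du)$. Integrating along an arc of great circle gives $\theta(u)-\theta(u')\in\operatorname{span}(u,u')$. In other words, the lines $\Lambda_u=\theta(u)+\mathbb Ru$ meet pairwise.

Fix two of these lines, and let $\bar\theta$ be their common point. Any $\Lambda_u$ that is not parallel to their plane meets that plane at most once, so it passes through $\bar\theta$. Such $u$ are dense because $d\ge3$, so all the lines pass through $\bar\theta$. By connectedness, $\bar\theta$ is the same for the whole patch. With $z=\nabla\phi^*(\bar\theta)$, the gradient $\nabla\phi-\bar\theta$ of $D_\phi(\cdot,z)$ is normal to the patch. This proves the first claim.

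If the patch is the whole boundary of a compact $C$, then $C=\{D_\phi(\cdot,z)\le\rho\}$ by strict convexity. At each $\beta\notin C$, the nonzero vectors $\nabla F(\beta)$ and $\nabla\phi(\beta)-\bar\theta$ are both parallel to the normal at $P\beta$. So $F$ is constant on the level sets of $D_\phi(\cdot,z)$, which are connected.

Conversely, let $F$ be a function of $D_\phi(\cdot,z)$, so that $C$ is a Bregman ball centered at $z$. For $\beta\notin C$ and $c=P\beta$, the cone $N_C(c)$ is generated by $\nabla\phi(c)-\nabla\phi(z)$. By (1) it contains $\nabla\phi(\beta)-\nabla\phi(z)$, to which $\nabla F(\beta)$ is parallel. Lemma (2.2) applies. The choice $F=(D_\phi(\cdot,z)-\rho)_+^2$ gives every ball. □

After rescaling, hypentropies with large $r$ approach a quadratic potential, for which every convex set is allowed. Theorem (3.6) shows that this freedom appears only in the limit.

## 4 Examples

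We first settle the case of the usual losses with a flat minimum.

**Lemma 4.1** (Squared violations). *Let $F(\beta)=\frac12\sum_i(\langle z_i,\beta\rangle-\tau_i)_+^2$, where the $z_i$ are nonzero and no two are positive multiples of each other. Assume that $\{F=0\}$ has nonempty interior. Then $F$ is non-biasing for the network if and only if, in each coordinate, at most one $z_i$ is positive and at most one is negative.*

*Proof.* Under this condition, Lemma (3.5) with $V=\mathbb R^d$ shows that a constraint inactive at $c$ is not violated at $\beta$. This gives (5).

Conversely, let $F$ be non-biasing for the network, and let $v$ be a signed basis vector with $\langle z_i,v\rangle>0$. Then $v$ is not a recession direction of $C$. By Theorem (3.3), exactly one facet $G$ has a normal $u$ with $\langle u,v\rangle>0$. By Lemma (3.4), $\nabla F\in\mathbb Ru$ on the open set $\operatorname{ri}G+(0,\infty)v$.

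Far enough along $v$, constraint $i$ is violated. So on some open subset, $F$ is quadratic with a Hessian that dominates $z_iz_i^\top$ and has range in $\mathbb Ru$. Thus $z_i$ is a positive multiple of $u$, which can happen for only one $i$. □

Suppose that $X$ has full row rank, so that the assumptions of the lemma hold in both of the following cases.

- The squared hinge loss $\frac12\sum_i(1-y_i[X\beta]_i)_+^2$, with labels $y_i=\pm1$, is non-biasing for the network exactly when each neuron is active on at most one sample of each class.
- For $\varepsilon>0$, the loss $\frac12\sum_i(|[X\beta]_i-y_i|-\varepsilon)_+^2$ is non-biasing for the network exactly when each neuron is active on at most one sample. At $\varepsilon=0$ it is least squares, which needs no condition.

Failure can occur for all $r$ at once. Take $F=\frac12(\beta_1)_+^2+\frac12(\beta_1+\beta_2)_+^2$ and start from $(2,-1)$. The projection is $(0,-1)$ for every separable potential. However, the second coordinate decreases initially and never increases, so the flow ends elsewhere.

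On the positive side, the cone $\{\beta_1\le\dots\le\beta_d\}$ is one-exit. The network trained on $\sum_j(\beta_j-\beta_{j+1})_+^2$ thus computes an exact Bregman isotonic regression of its initialization. The probability simplex is one-exit too. Its elementary vectors move mass from one coordinate to another, and can only exit where the former vanishes. Equation (6) therefore gives a single objective with which every separable mirror flow computes its own projection onto the simplex.

The class remains small. Take the facet normals $u_i$ in $V$. Each $u_l$ is a sum of elementary vectors $v$ conforming to it. These have $\langle u_l,v\rangle>0$, hence $\langle u_i,v\rangle\le0$ for $i\ne l$. Summing gives $\langle u_i,u_l\rangle\le0$. A one-exit polyhedron therefore has at most $2\dim C$ facets, and a bounded one is a product of simplices [Coxeter, 1934].

## 5 Ablations and consistency

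### 5.1 Random initialization

Asking for the projection property at every initialization is no stronger than asking for it almost everywhere.

**Lemma 5.1.** *If $F$ is not non-biasing for the network, then $\beta_\infty\ne P\beta_0$ on a nonempty open set of initial weights.*

*Proof.* We show that $\beta_\infty$ is continuous in $(\beta_0,r)$. Fix such a pair, with limit $c$, and choose $t$ with $D_{\Phi_r}(c,\beta(t))<\varepsilon$. For a nearby pair $(\beta_0',r')$ the same inequality holds at time $t$, and Lemma (A.1) gives

$$\varepsilon>D_{\Phi_{r'}}(c,\beta'_\infty)=\sum_j\int_{c_j}^{\beta'_{\infty,j}}\frac{x-c_j}{\sqrt{x^2+r_j'^2}}\,\mathrm dx .$$

This forces $\beta'_\infty$ to be close to $c$ when $\varepsilon$ is small. Since the normal cone has a closed graph, the condition $\nabla\Phi_r(\beta_0)-\nabla\Phi_r(\beta_\infty)\in N_C(\beta_\infty)$ defines a closed set of pairs. □

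### 5.2 Necessity of differentiability

Theorem (3.3) is false for nonsmooth objectives. Let $f$ be a submodular function on the subsets of $[d]$ with $f(\emptyset)=0$, and set

$$F(\beta)=\max_{J\subseteq[d]}\ \langle\mathbf 1_J,\beta\rangle-f(J).$$

Its set of minimizers $C$ is the submodular polyhedron of $f$. For $d=2$ and $f(J)=\sqrt{|J|}$, this set is not one-exit.

**Lemma 5.2.** *For $\phi=\Phi_r$, the inclusion $\frac{\mathrm d}{\mathrm dt}\nabla\phi(\beta)\in-\partial F(\beta)$ has a unique locally Lipschitz solution from each $\beta_0$. It reaches $P\beta_0$ in finite time and stays there.*

*Proof.* Let $c=P\beta_0$ and $\nu=\nabla\phi(\beta_0)-\nabla\phi(c)\in N_C(c)$. By the greedy theorem [Edmonds, 1970], $\nu\ge0$, and each set $J_t=\{j:\nu_j>t\}$ with $t\ge0$ satisfies $\langle\mathbf 1_{J_t},c\rangle=f(J_t)$.

Define $\beta(t)$ by $\nabla\phi(\beta(t))=\nabla\phi(c)+(\nu-t\mathbf 1)_+$. Then $\beta(t)-c$ is nonnegative and supported on $J_t$. So for every $J$,

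$$\langle\mathbf 1_J,\beta(t)\rangle-f(J)\le\langle\mathbf 1_J,\beta(t)-c\rangle\le\langle\mathbf 1_{J_t},\beta(t)\rangle-f(J_t).$$

Hence $\mathbf 1_{J_t}\in\partial F(\beta(t))$. Thus $\beta$ is a solution, and it equals $c$ for $t\ge\max_j\nu_j$.

For two solutions with dual variables $\theta,\theta'$, let $E=\langle\theta-\theta',\beta-\beta'\rangle$. Subgradients are bounded, so on bounded time intervals a Taylor expansion of $\nabla\phi^*$ gives $\dot E=2\langle\dot\theta-\dot\theta',\beta-\beta'\rangle+O(E)$. The first term is nonpositive by monotonicity of $\partial F$, and Grönwall's lemma gives uniqueness. □

## 6 Conclusion

We have characterized the smooth convex objectives for which mirror flow selects the Bregman projection of its initialization. If all potentials are allowed, the known class is complete except for functions of one linear form. For the two-layer network, the possible sets of minimizers are exactly the one-exit polyhedra. Outside this class, no choice of smooth convex loss restores the projection property.

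Several cases remain open. We have not classified nonsmooth objectives, where submodular polyhedra appear, nor treated potentials whose domain has a boundary, such as the entropy obtained at $r=0$. For a single hypentropy, Theorem (3.6) describes only the positively curved parts of the boundary, and only for $d\ge3$.

## A Technical lemmas

### A.1 Convergence of the mirror flow

The following argument is standard, see for instance [Alvarez et al., 2004].

**Lemma A.1.** *The mirror flow has a unique solution on $\mathbb R_+$, and this solution converges to a point of $C$. For each $c\in C$, the function $t\mapsto D_\phi(c,\beta(t))$ is nonincreasing.*

*Proof.* The equation for $\theta=\nabla\phi(\beta)$ has a locally Lipschitz right-hand side. For $c\in C$, the function $D_\phi(c,\beta)=\phi(c)+\phi^*(\theta)-\langle\theta,c\rangle$ is coercive in $\theta$. Its time derivative is

$$-\langle\nabla F(\beta),\beta-c\rangle\le-(F(\beta)-\min F).$$

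So the solution is bounded and global, and $F(\beta(t))-\min F$ is integrable. There is thus a limit point $c'\in C$. Then $D_\phi(c',\beta(t))$ decreases to zero, and $c'$ is the only limit point. □

### A.2 Potentials satisfying Equation (4)

By the Pick–Berwald theorem [Nomizu and Sasaki, 1994], Equation (4) forces the graph of $\phi$ to be a quadric. We include the computation in the form we need.

**Lemma A.2.** *A $C^\infty$ potential on $\mathbb R^d$, $d\ge2$, that satisfies (4) at every point is quadratic.*

*Proof.* Contracting (4) with the inverse Hessian gives $(d+2)\,p=\nabla\log\det\nabla^2\phi$. With $\omega=(\det\nabla^2\phi)^{-1/(d+2)}$, Equation (4) becomes

$$\omega\phi_{ijk}+\omega_i\phi_{jk}+\omega_j\phi_{ik}+\omega_k\phi_{ij}=0.\tag{7}$$

Differentiate in direction $l$, and subtract the same identity with $k$ and $l$ exchanged. This leaves

$$\omega_{il}\phi_{jk}+\omega_{jl}\phi_{ik}=\omega_{ik}\phi_{jl}+\omega_{jk}\phi_{il}.$$

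Contracting $j,k$ with the inverse Hessian gives $\nabla^2\omega=\kappa\nabla^2\phi$ for a scalar function $\kappa$. Symmetry of third derivatives gives $\kappa_k\phi_{il}=\kappa_l\phi_{ik}$, so $\kappa$ is constant.

Thus $\omega=\kappa\phi+\ell$ with $\ell$ affine. Equation (7) now says that $\frac\kappa2\phi^2+\ell\phi$ has zero third derivatives, so it is a polynomial of degree at most two. Since $\phi$ is superlinear, $\kappa=0$. The affine function $\ell=\omega$ is then positive on $\mathbb R^d$, hence constant, and $\phi$ is quadratic. □

### A.3 Properties of the penalty $\Gamma$

**Lemma A.3.** *The function $\Gamma$ is convex with Lipschitz gradient, and $\partial_s\Gamma=0$ on $\{s\le\|e\|\}$.*

*Proof.* The gauge of the convex set $\{\|e\|^2+(s-1)_+^2\le1\}$ equals $\|e\|$ if $s\le\|e\|$, and $(s^2+\|e\|^2)/(2s)$ otherwise. Its square is $\Gamma$, which is therefore convex.

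On the cone $\{s>\|e\|\}$, the term $\frac14(s-\|e\|^2/s)^2$ has a bounded Hessian. This term and its gradient tend to zero at the boundary of the cone, including the origin. Its extension by zero is thus $C^1$ with Lipschitz gradient, and that gradient vanishes outside the open cone. □
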